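# The Complexity of Paths in Stochastic Mechanics

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mechanics attaches to a solution of the Schrödinger equation a family of processes indexed by a noise level $\nu\ge0$, with Bohm's trajectories at $\nu=0$ and Nelson's diffusion at $\nu=1$. These processes share their one-time marginals. We study the cost of simulating their paths, for a Gaussian initial state and efficiently computable, piecewise Gevrey-smooth potentials. The dimension, horizon, potential bounds and inverse accuracy are all polynomial. In this setting, sampling a Bohmian history is equivalent to $\#\mathsf P$ under randomized polynomial-time Turing reductions, which answers a question of Aaronson. For every fixed $\nu\ge0$, approximating the path driven by a given initial point and noise is $\#\mathsf P$-hard, even for four-body potentials. For fixed $\nu>0$, sampling a history is $\mathsf{SZK}$-hard. However, the law of the path is then Hölder continuous in the wave function, nodes included, and black-box search with such samples has exponential cost.

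## 1 Introduction

Several recent solvers for the time-dependent Schrödinger equation replace the wave function by particle trajectories. Deep Stochastic Mechanics (DSM), due to Orlova, Ustimenko, Jiang, Lu and Willett [1], learns the drift of a process whose marginals are $|\psi|^2$. A parameter $\nu$ interpolates between the theories of Bohm [2] and Nelson [3] without changing these marginals. The guarantee stated for DSM is a strong one: the training loss bounds the distance between the learned and true paths when both are driven by the same noise.

This raises two questions. How much does it cost to reproduce the paths? Does the cost depend on $\nu$? For $\nu=0$, the first question goes back to Aaronson [5], who conjectured that simulating Bohmian mechanics is strictly harder than simulating a quantum computer.

We determine the cost at $\nu=0$: it is that of exact counting. Strong approximation remains at least this hard for every $\nu$. For sampling paths in law, noise changes the answer, and in the black-box model the change is exponential.

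### 1.1 Problem Formulation

Set $\hbar=m=1$ and $g(x)=\pi^{-1/4}e^{-x^2/2}$. The wave function on $\mathbb R^d$ solves

$$i\partial_t\psi=-\tfrac12\Delta\psi+V\psi,\qquad \psi(x,0)=\prod_{j}g(x_j).\tag{1}$$

The osmotic and current velocities are given by $u+iv=\nabla\psi/\psi$. The process of [1] is

$$dY=(v+\nu u)(Y,t)\,dt+\sqrt\nu\,dW,\qquad Y(0)\sim|\psi(\cdot,0)|^2.\tag{2}$$

An **instance of size $\Lambda\ge2$**, with $\Lambda$ written in unary, consists of the following data.

- A dimension $d\le\Lambda$ and times $0=t_0<\dots<t_N=T\le\Lambda$ with gaps at least $1/\Lambda$.
- A real potential $V$ that is smooth on each slab $\mathbb R^d\times[t_j,t_{j+1}]$. For every multi-index $\beta$ in $(x,t)$, it satisfies there
$$|\partial^\beta V|\le\Lambda^{1+|\beta|}(|\beta|!)^2.\tag{3}$$
- A program of length at most $\Lambda$ that computes the $t_j$, and $V$ on each slab for $|x|\le 2^k$, to $k$ bits in time $(\Lambda+k)^{c_0}$. Here $c_0$ is a fixed, sufficiently large constant.

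An instance stays valid if $\Lambda$ is increased. Equation (2) has a unique strong solution, and $Y(t)\sim|\psi(\cdot,t)|^2$ (Appendix A).

We consider two tasks. Both ask for points $X_0,\dots,X_N$ such that

$$\mathbb P\Big(\max_j|X_j-Y(t_j)|>1/\Lambda\Big)\le1/\Lambda .\tag{4}$$

- **History sampling, $\mathrm{HIST}_\nu$.** The bound (4) must hold for some coupling of the output with $Y$.
- **Strong simulation, $\mathrm{PATH}_\nu$.** The algorithm makes classical queries to the digits of $Y(0)$ and of $W$ at dyadic times. The bound (4) must hold for the solution driven by these data.

By Chebyshev's inequality, a bound $\sup_t\mathbb E|X(t)-Y(t)|^2\le\Lambda^{-6}$ of the kind sought in [1] solves $\mathrm{PATH}_\nu$.

## 2 Related Work

Quantum computers simulate real-space Schrödinger dynamics with smooth potentials efficiently [8], and such dynamics can be $\mathsf{BQP}$-hard [9]. These results concern the state at one time. The solvers of [1, 4] compute trajectories.

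The closest work is Aaronson's [5]. He shows that histories of discrete hidden-variable theories solve every problem in $\mathsf{SZK}$ (statistical zero knowledge), assuming an axiom called indifference. Bohmian mechanics lies outside his framework, and he leaves its complexity open. Aaronson, Bouland, Fitzsimons and Lee [6] prove a search lower bound for the related model of non-collapsing measurements. They also point out a gap in the search lower bound of [5].

Valentini [7] argues that very fine measurements of a Bohmian trajectory, made with matter out of quantum equilibrium, could solve $\mathsf{NP}$-complete problems. Our particles are in equilibrium, and their positions are observed only to inverse-polynomial accuracy.

Carlen [10] constructed Nelson's diffusions, and Dell'Antonio and Posilicano [12] proved qualitative convergence theorems for them. We need a rate that is polynomial in the dimension.

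Several of our ingredients are known:

- the comb encoding of Gottesman, Kitaev and Preskill [13];
- the solution of the oscillator with varying frequency [15];
- the observation that splitting a packet acts on a Bohmian quantile as the doubling map (see [14]);
- the use of hashing to isolate two preimages, as in [5];
- the hybrid argument for search [16].

Lemma A.2 is a variant, for functions with zeros, of an inequality of Lions and Villani [19].

## 3 Contributions

All results refer to the instances of Section 1.1.

- We prove that $\mathrm{HIST}_0$ and $\mathrm{PATH}_0$ are equivalent to $\#\mathsf P$. In this model Aaronson's conjecture therefore holds unless $\mathsf P^{\#\mathsf P}\subseteq\mathsf{BQP}$. Its black-box version holds unconditionally.
- We prove that $\mathrm{PATH}_\nu$ is $\#\mathsf P$-hard for every fixed $\nu\ge0$. Under the same complexity assumption, no polynomial-time method, classical or quantum, attains (4) on all instances.
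- For fixed $\nu>0$, we prove that $\mathrm{HIST}_\nu$ is $\mathsf{SZK}$-hard but needs exponential cost for black-box search. This separates strong simulation from sampling for one and the same diffusion.

**Table 1.** Complexity of the two tasks. The last column is the cost of searching $2^n$ items with a solver for the task.

| Task | Lower bound | Upper bound | Black-box search |
|---|---|---|---|
| $\mathrm{HIST}_0$, $\mathrm{PATH}_0$ | $\#\mathsf P$ | $\#\mathsf P$ | $\mathrm{poly}(n)$ |
| $\mathrm{PATH}_\nu$, $\nu>0$ | $\#\mathsf P$ | not studied | $\mathrm{poly}(n)$ |
| $\mathrm{HIST}_\nu$, $\nu>0$ | $\mathsf{SZK}$ | not studied | $2^{\Omega(n)}$ |

## 4 Simulating Paths

### 4.1 Reading an Amplitude from a Trajectory

For a Boolean function $f$ on $n$ bits, put $\alpha=2^{-n}\sum_s(-1)^{f(s)}$. Counting reduces to finding the sign of an exponentially small $\alpha$. It is easy to prepare a wave function in which $\alpha$ appears as an amplitude. The difficulty is to make $\alpha$ visible in coarse positions while keeping the energy polynomial.

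We couple the coordinate that carries $\alpha$ to a probe. The coupling returns the probe's wave function to its initial state, but it displaces the probe's particle by an amount of order $\alpha$. Since the probe's wave function is then known, we can design a potential that doubles this displacement repeatedly.

**Algorithm 1.** Guessing the sign of $\alpha$.

1. Prepare a pointer coordinate whose state, on a branch of probability about $1/4$, is proportional to $g(a)+\alpha g(a-\sqrt2\lambda)$. Here $\lambda$ is a small constant.
2. Record the pointer position $a_*$, and couple the pointer to the probe by a quadratic potential.
3. Apply $3n$ doubling rounds to the probe.
4. Compare with an undisplaced copy of the probe's trajectory. Output the sign of $a_*$ times the sign of the first visible difference.

For $\mathrm{PATH}_\nu$, the copy comes from a second instance run with the same noise. For $\mathrm{HIST}_0$, it comes from the same history, which we begin by running the doubling rounds backwards.

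### 4.2 Algorithmic Complexity

**Theorem 4.1 (Counting lower bound).** *Fix $\nu\ge0$. The tasks $\mathrm{PATH}_\nu$ and $\mathrm{HIST}_0$ are $\#\mathsf P$-hard under randomized polynomial-time Turing reductions. This holds even if $V$ is an explicit sum of terms that each involve at most four coordinates.*

*If the program for $V$ may query a black box $f:\{0,1\}^n\to\{0,1\}$, then $\mathrm{poly}(n)$ calls to either task, on instances of size $\mathrm{poly}(n)$, determine $\sum_sf(s)$ with high probability.*

**Theorem 4.2 (Counting upper bound).** *The tasks $\mathrm{PATH}_0$ and $\mathrm{HIST}_0$ can be solved in randomized polynomial time with a $\#\mathsf P$ oracle.*

The proofs are in Appendices C and D. The upper bound requires following a chaotic trajectory, with a singular velocity field, to exponential precision in polynomially many steps. This is possible because $\nabla\psi/\psi$ has a polynomially bounded moment of order greater than two, whatever the nodes of $\psi$.

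### 4.3 The Effect of Noise

**Theorem 4.3 (Hardness of noisy histories).** *For every fixed $\nu\ge0$, $\mathrm{HIST}_\nu$ is $\mathsf{SZK}$-hard under randomized polynomial-time Turing reductions. The reduction reads only the sign of one coordinate at two times.*

**Theorem 4.4 (Stability of the path law).** *Let $\psi$ and $\phi$ be the wave functions of two instances of size $\Lambda$ with the same $d$ and $T$. For $\nu>0$, the laws of the two processes on $C([0,T];\mathbb R^d)$ satisfy*

$$\mathrm{TV}(P^\psi,P^\phi)\le\Lambda^C(\nu+\nu^{-1})\sup_{t\le T}\|\psi(\cdot,t)-\phi(\cdot,t)\|_{L^2}^{1/5},$$

*where $C$ is an absolute constant.*

**Corollary 4.5 (Search lower bound).** *Let $f$ be either zero or the indicator of a uniformly random point of $\{0,1\}^n$. Let $\Lambda\ge n$ and $\nu>0$. Consider an adaptive classical algorithm that makes at most $\Lambda$ queries to $f$ and draws at most $\Lambda$ exact sample paths of (2) from instances of size $\Lambda$. The potentials may query $f$, provided the instances are valid for every such $f$. The algorithm distinguishes the two cases with advantage at most*

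$$\Lambda^C(\nu+\nu^{-1})\,2^{-n/10}.$$

Thus even $\nu=2^{-n/20}$ destroys the fast search available at $\nu=0$. The proofs are in Appendices E and F.

## 5 Discussion and Limitations

The lower bounds are worst-case statements about engineered, time-dependent potentials. These potentials have polynomial size, but they are specified to polynomially many bits, and Theorem 4.1 uses that precision. We do not claim that their drifts are globally Lipschitz.

There is no conflict with the bound stated in [1], which is conditional on a small loss and on Lipschitz constants. Our results limit the class of systems on which any such bound can be made small efficiently.

For $\nu>0$, the exact complexity of both tasks remains open. Corollary 4.5 excludes only black-box reductions from search.

## 6 Conclusion

The parameter $\nu$ has no effect on the Born density, but it does affect the cost of simulating paths. In our model, Bohmian histories are exactly as hard as counting, and strong approximation is at least as hard at every noise level. Sampling noisy histories is a stable task, although it is still $\mathsf{SZK}$-hard.

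## Appendix A. Notation and Basic Estimates

- $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$.
- $z=\nabla\psi/\psi$, so the drift is $b=\operatorname{Re}[(\nu-i)z]$.
- Expectations of functions of $x$ are taken under $|\psi|^2$.
- $\gamma=g^2$, and $\Gamma$ is its distribution function.
- $C$ and $c$ are positive constants that may change from line to line. In Appendices B, C and E they may depend on $\nu$.

**Lemma A.1.** *If $\beta$ is a multi-index in $(x,t)$ of order at most $k$, where $k\ge1$, then on each slab*

$$\|\partial^\beta\psi\|\le(\Lambda k)^{Ck},\qquad\|\partial^\beta\psi\|_\infty\le(\Lambda k)^{C(k+d)}.$$

*Proof.* Let $N_j$ be the supremum of $\|\partial^\beta\psi\|$ over time and over spatial $\beta$ of order $j\le k$. Differentiating (1) and using Duhamel's formula and (3) gives

$$N_j\le k^j+\sum_{l=1}^j(\Lambda k)^{3l}N_{j-l}.$$

By induction, $N_j\le(3\Lambda^3k^3)^j$. Time derivatives are removed one at a time using (1). The second bound follows from $\|F\|_\infty\le\sum_{S\subseteq\{1,\dots,d\}}\|\partial_SF\|$, which is the iterated one-dimensional Sobolev inequality. ∎

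We use the following existence theorem. For a smooth solution of (1) with $\int_0^T\|\nabla\psi\|^2dt<\infty$, equation (2) has a weak solution with marginals $|\psi|^2$. See [10] for $\nu>0$ and [11] for $\nu=0$.

Apply Itô's formula to $\log(|\psi|^2+\kappa)$ along this solution. The drift and the rate of quadratic variation are at most

$$C(1+\nu)\big(|\partial_t\psi/\psi|+|\Delta\psi/\psi|+|z|^2\big).$$

This bound is integrable and independent of $\kappa>0$, so the path almost surely avoids the zeros of $\psi$. Away from them $b$ is locally Lipschitz. Hence the solution is strong and unique.

**Lemma A.2.** *For each coordinate $j$,*

$$\mathbb E|z_j|^{5/2}\le3\|\partial_j\psi\|^{1/2}\|\partial_j^2\psi\|.$$

*In particular, $\mathbb E|z|^{5/2}\le\Lambda^C$.*

*Proof.* Write a prime for $\partial_j$, and let $r=(|\psi|^2+\kappa)^{1/2}$. Since $|r'|\le|\psi'|$ and $|\psi|\le r$, the product rule gives

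$$\Big(r^{-1/2}|\psi'|^{1/2}\operatorname{Re}(\bar\psi\psi')\Big)'\ge\tfrac12r^{-1/2}|\psi'|^{5/2}-\tfrac32|\psi|^{1/2}|\psi'|^{1/2}|\psi''|.$$

The left side integrates to zero on almost every line in direction $j$. Integrate over $\mathbb R^d$, let $\kappa\downarrow0$, and apply Hölder's inequality. ∎

**Lemma A.3.** *Let $\chi(x,t)$ be smooth for $t\in[t',t'']$. Suppose that $|\partial_t\chi|+|\Delta\chi|+|\nabla\chi|^2\le K^2\mathbf 1_{E_t}$ and $\mathbb P(Y(t)\in E_t)\le\mu$. Then*

$$\mathbb E\sup_t|\chi(Y(t),t)-\chi(Y(t'),t')|\le(1+\nu)\Lambda^C(K^2\mu+K\sqrt\mu).$$

*Proof.* In Itô's formula, $\mathbb E|b\cdot\nabla\chi|\le(1+\nu)\|\nabla\psi\|K\sqrt\mu$. The other drift terms have expectation at most $(1+\nu)K^2\mu$. The martingale has variance at most $\nu TK^2\mu$, and Doob's inequality bounds its supremum. ∎

## Appendix B. Wave Packet Operations

Let $R$ be a large integer with $d\le R+4$. Our instances have size $R^C$. A quantity is **negligible** if it is $O(e^{-cR^2})$. Negligible quantities stay negligible under square roots and under multiplication by $R^{Cd}$. A random error is negligible if it is so outside an event of negligible probability.

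### B.1 Moving and Splitting

Suppose that $\rho>0$ and $S$ satisfy $\partial_t\rho+\nabla\cdot(\rho\nabla S)=0$. Then $\sqrt\rho\,e^{iS}$ solves the Schrödinger equation with potential

$$V=-\partial_tS-\tfrac12|\nabla S|^2+\frac{\Delta\sqrt\rho}{2\sqrt\rho}.\tag{5}$$

We use two cases. In both, the curve $c(t)$ starts and ends at rest.

**Moving.** Take $\rho=\prod_j\gamma(x_j-c_j(t))$ and $S=\dot c\cdot x+\vartheta(t)$. The potential is quadratic. It moves or holds a Gaussian packet and gives it any prescribed phase. Packets whose centers stay at least $R$ apart can be treated independently. To do so, use each packet's potential on its **cell**, the points within $R/4$ of its center in the separating coordinates.

**Splitting.** In one coordinate, take probabilities $w_k$ for $|k|\le R^2$, and set

$$\rho=\sum_kw_k\gamma(x-kc),\qquad \partial_xS=\frac{\dot c}{\rho}\sum_kkw_k\gamma(x-kc),\qquad S(0,t)=0.$$

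As $c$ goes from $0$ to $R$, the state $g$ becomes $\sqrt\rho$. This differs negligibly in $L^2$ from $\sum_k\sqrt{w_k}\,g(x-kR)$, because distinct packets have negligible overlap. Reversing time merges the packets.

Unless stated otherwise, idle coordinates are held. All potentials are cut off outside the box $|x_j|\le R^4$.

We build cutoffs and time profiles from $e^{-1/t}$, so they have Gevrey order two. The sum $\sum_kw_ke^{2kcx-k^2c^2}$ changes by a relative amount of at most $1/2$ when $(x,c)$ moves a complex distance $R^{-C}$ from the real range used. Cauchy's estimates therefore give (3) with $\Lambda=R^C$, for stages of duration between $R^{-C}$ and $R^C$. Piecewise Taylor expansion evaluates the potentials in polynomial time.

### B.2 Ideal and Actual Dynamics

In each stage, our ideal wave function $\phi$ is a combination of at most $R^{Cd}$ exact solutions $\phi_k$ for potentials $V_k$. The actual potential equals $V_k$ except on a negligible Gaussian tail of $\phi_k$. Duhamel's formula shows that $\|\psi-\phi\|$ is negligible. So is $\|\nabla(\psi-\phi)\|$, by the inequality $\|\nabla F\|^2\le\|F\|\|\Delta F\|$. This has two consequences.

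**(P1)** Except with negligible probability, the particle stays in one cell throughout a moving stage. More generally, it does not cross a shell of unit width that has negligible ideal mass. This is Lemma A.3 applied to cutoff functions.

**(P2)** Suppose that $\|\partial_j\phi-\zeta\phi\|_{L^2(\Omega_t)}$ is negligible and $|\zeta|\le R^C$ on $\Omega_t$. While the particle is in $\Omega_t$, its drift $b_j$ equals $\operatorname{Re}[(\nu-i)\zeta]$ up to an error with negligible absolute time integral. Indeed,

$$\mathbb E\big[\mathbf 1_{\Omega_t}|z_j-\zeta|^2\big]\le\|\partial_j\psi-\zeta\psi\|_{L^2(\Omega_t)}^2,$$

and the right side is negligible.

### B.3 A Hadamard Transform

Define the combs

$$\zeta_\pm(x)=\sum_k(\pm1)^ke^{-k^2/2R^2}g(x-kR).$$

The terms with $|k|>R^2$ are negligible, so splitting prepares a multiple of $\zeta_+$.

Put $\omega=(1+R^4)^{-1/2}$. Up to a constant phase, a quarter period in the potential $\omega^2x^2/2$ maps $F(x)$ to $\sqrt\omega\,\hat F(\omega x)$. Poisson summation gives

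$$\hat\zeta_\pm(\omega x)=\sqrt{2\pi}\,R\sum_{j\ \mathrm{even/odd}}e^{-(\pi R\omega j)^2/2}\,g(x-jR'),\qquad R'=\pi R^3\omega>R,$$

with even $j$ for $\zeta_+$ and odd $j$ for $\zeta_-$. Thus, up to negligible errors, $\zeta_+$ and $\zeta_-$ are orthogonal and have equal norms.

Encode a bit by the parity of a packet's index, on $R\mathbb Z$ before this stage and on $R'\mathbb Z$ after it. Then $\zeta_\pm$ is proportional to $|0\rangle\pm|1\rangle$, and the stage is a Hadamard transform. Afterwards we hold the new packets in their cells.

## Appendix C. Proof of Theorem 4.1

By binary search, counting reduces to finding the sign of $\alpha=2^{-n}\sum_s(-1)^{f(s)}$ under the promise $\alpha\ne0$. Adding to $f$ a product of two new variables, modulo two, halves $\alpha$. We may therefore assume that $n$ is large and

$$2^{-n}\le|\alpha|\le2^{-n/4}.$$

These steps also apply to a black box.

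When $f$ is given by a circuit, we may also assume that it is a cubic polynomial over $\mathbb F_2$. Indeed, $\alpha$ is the amplitude $\langle0|Q|0\rangle$ of a circuit $Q$ of Hadamard, $Z$, $CZ$ and $CCZ$ gates. Every such amplitude is a positive multiple of $\sum_s(-1)^{f'(s)}$ for an efficiently computable $f'$ of degree at most three [18]. We make this replacement before padding.

Take $R=n$. The coordinates are a register $x_0,\dots,x_n$, a pointer $a$, and a probe $(q,w)$.

### C.1 Preparing the Amplitude

Split each register coordinate into $\zeta_+$, and call the encoded bits $(s_0,s)$. In the **query stage**, hold the register and proceed as follows.

- On cells with $s_0=0$, hold the pointer.
- On cells with $s_0=1$, move the pointer to $\sqrt2\lambda$ and apply the phase $(-1)^{f(s)}$.

The constant $\lambda>0$ is chosen below. For cubic $f$, the phase is produced by one four-body term per monomial. For a black box, evaluating the potential takes one query. All other terms in the construction involve at most two coordinates.

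Next apply the Hadamard transform to the register, keeping the pointer in the potential $a^2/2$. Wait until the pointer has completed a whole number of periods. The coefficient of the all-even register state is now

$$\tfrac12\big(g(a)+\alpha g(a-\sqrt2\lambda)\big)g(q)g(w).\tag{6}$$

Let $\mathcal B$ be the event that every register coordinate lies in an even cell. Its probability is $1/4+o(1)$, and by (P1) the register stays in its cell from now on.

Let $(a_*,q_*)$ be the current values of $(a,q)$. Given $\mathcal B$, their law is within $o(1)$ of $\mathcal N(0,I/2)$ in total variation.

### C.2 Displacing the Probe

Reset the time so that the next stage occupies $[0,1/2]$. Fix a nonzero Gevrey bump $\delta\ge0$ supported inside this interval, with $|\dot\delta|\le1/2$. Define

$$y_\pm=\frac{a\pm q}{\sqrt2},\qquad\theta_\pm=t\pm\delta(t),\qquad\sigma_\pm=\dot\theta_\pm^{-1/2},\qquad\xi_\pm=y_\pm/\sigma_\pm.$$

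Apply the potential

$$\tfrac12\sum_\pm\big(\sigma_\pm^{-4}-\ddot\sigma_\pm/\sigma_\pm\big)y_\pm^2.$$

If $H(\xi,\theta)$ solves the unit oscillator equation, substitution shows that

$$\sigma^{-1/2}e^{i\dot\sigma y^2/2\sigma}H(y/\sigma,\theta(t))$$

solves the equation for the corresponding mode. Each mode is therefore a unit oscillator running on its own clock.

At the end of the stage the clocks agree, $\sigma_\pm=1$ and $\dot\sigma_\pm=0$. The total unitary is then that of two uncoupled unit oscillators in $a$ and $q$. In particular, the ideal probe state is again $g(q)g(w)$, unentangled from the other coordinates.

During the stage, the ratio of the two terms in (6) is $\alpha E$, where

$$E(\xi,t)=\prod_\pm\exp\Big(\lambda\xi_\pm e^{-i\theta_\pm}-\tfrac{\lambda^2}{4}\big(1+e^{-2i\theta_\pm}\big)\Big).$$

On $\mathcal B$, and while $\xi$ stays in a fixed bounded set, (P2) gives

$$d\xi_\pm=\Big(-\nu\xi_\pm+\operatorname{Re}\Big[(\nu-i)\lambda e^{-i\theta_\pm}\frac{\alpha E}{1+\alpha E}\Big]\Big)d\theta_\pm+\frac{\sqrt\nu}{\sigma_\pm}dW_\pm\tag{7}$$

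up to a negligible error. Here $W_\pm=(W_a\pm W_q)/\sqrt2$.

Let $\xi^0$ solve (7) with $\alpha=0$ and the same initial point and noise. Both modes contract by $e^{-\nu/2}$ over the stage. The final probe position for $\xi^0$ is therefore

$$q^0=e^{-\nu/2}q_*+(\text{a functional of }W),\tag{8}$$

which does not depend on $a_*$.

Suppose that $\sup_t|\xi^0|\le K$ for a constant $K$. Variation of constants gives $\xi-\xi^0=O(|\alpha|)$. Substituting this back into (7), we find that the final probe position satisfies

$$q-q^0=\alpha F+O(\alpha^2),\tag{9}$$

where

$$F=\frac{\lambda e^{-\nu/2}}{\sqrt2}\sum_\pm\pm\int e^{\nu\theta_\pm}\operatorname{Re}\big[(\nu-i)e^{-i\theta_\pm}E(\xi^0,t)\big]\,d\theta_\pm.$$

**Lemma C.1.** *Let $(a_*,q_*)\sim\mathcal N(0,I/2)$. For all sufficiently small $\lambda>0$, we have $\mathbb P(a_*F>0)>1/2$.*

*Proof.* Put $h(\theta)=\operatorname{Re}[(\nu-i)e^{-i\theta}]=\nu\cos\theta-\sin\theta$, and expand

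$$E=1+\lambda\sum_\pm\xi_\pm e^{-i\theta_\pm}+O(\lambda^2).$$

The constant term contributes equally to the two integrals in $F$, so it cancels. Since $\theta_++\theta_-=2t$, the variable $\sqrt2e^{\nu/2}F/\lambda^2$ converges almost surely, as $\lambda\to0$, to

$$G=\sum_\pm\pm\int e^{\nu\theta_\pm}\big[h(2\theta_\pm)\xi^0_\pm+h(2t)\xi^0_\mp\big]\,d\theta_\pm.$$

The pair $(a_*,G)$ is centered Gaussian, and $\mathbb E[a_*\xi^0_\pm(t)]=e^{-\nu\theta_\pm}/(2\sqrt2)$. In $\mathbb E[a_*G]$, the two terms containing $h(2\theta_\pm)$ cancel.

Set $\kappa=\sinh(2\nu\delta)/\nu$, with $\kappa=2\delta$ when $\nu=0$. Then

$$\begin{aligned}2\sqrt2\,\mathbb E[a_*G]&=\int_0^{1/2}h(2t)\big[e^{2\nu\delta}(1+\dot\delta)-e^{-2\nu\delta}(1-\dot\delta)\big]dt\\&=\int_0^{1/2}h(2t)(2\nu\kappa+\dot\kappa)\,dt\\&=2(1+\nu^2)\int_0^{1/2}\kappa(t)\cos2t\,dt>0.\end{aligned}$$

The last equality uses integration by parts and $\nu h-h'=(1+\nu^2)\cos$. Hence $\mathbb P(a_*G>0)>1/2$, and Fatou's lemma gives the claim. ∎

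Fix such a rational $\lambda$. There are constants $K$ and $\varepsilon_0>0$ such that, with probability at least $1/2+3\varepsilon_0$,

$$a_*F>0,\qquad|a_*|\ge1/K,\qquad|F|\ge1/K,\qquad\sup_t|\xi^0|\le K.$$

Combine this with (9). For large $n$, the following holds with probability at least $1/2+2\varepsilon_0$ given $\mathcal B$:

$$|a_*|\ge1/K,\qquad c|\alpha|\le\operatorname{sign}(\alpha a_*)\big(\Gamma(q)-\Gamma(q^0)\big)\le C|\alpha|.\tag{10}$$

### C.3 Doubling the Displacement

Put $\tau=n^{-10}$ and $\eta=n^{-2}$. A **round** consists of three stages of duration $\tau$.

1. Split $q$ into two equal packets at $\pm R$.
2. Move the centers from $\pm(R,0)$ to $\pm(0,R)$ along quarter circles in the $(q,w)$ plane.
3. Merge the two packets in $w$.

Each round returns the ideal probe state to $g(q)g(w)$. We apply $3n$ rounds and let $U_k$ be the value of $\Gamma(q)$ after $k$ of them.

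**Lemma C.2.** *Consider two runs of these rounds driven by the same noise, each with its Born marginals, and put $D_k=U_k-\tilde U_k$. With probability $1-o(1)$, for all $k<3n$,*

$$|D_k|\le\eta\quad\Longrightarrow\quad D_{k+1}=\mu_kD_k+\epsilon_k,$$

*where $3/2\le\mu_k\le3$ and $\epsilon_k$ is negligible.*

*Proof.* Each $U_k$ is uniform up to a negligible error. With probability $1-O(n\eta)$, none lies within $2\eta$ of $1/2$. By (P1), we may also assume that $|q|\le2R$ throughout both runs.

In the first stage, define the label

$$\ell(q,t)=\Gamma(q-c(t))+\Gamma(q+c(t)).$$

Its initial value is $2U_k$. Its derivative $\ell'=\partial_q\ell$ is proportional to the ideal density of $q$. The ideal velocities therefore satisfy $\partial_t\ell+v\ell'=0$ and $u=\ell''/2\ell'$. By Itô's formula and (P2), up to a negligible error,

$$d\ell=\nu\ell''\,dt+\sqrt\nu\,\ell'\,dW_q.\tag{11}$$

The coefficients are bounded, so the label moves by less than $\eta$ except with probability $O(\tau/\eta^2)$. Also $\ell(0,t)=1$. If $|D_k|\le\eta$, both runs therefore finish this stage with the same sign $\varsigma$ of $q$. By (P1), they follow the same packet through the second stage.

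In the last two stages, define

$$\ell(q,t)=\Gamma(q-c_\varsigma(t))+\mathbf 1_{\varsigma>0}.$$

Here $c_\varsigma$ is the $q$-coordinate of that packet's center, which is zero in the third stage. The two definitions differ negligibly at the switch, and (11) continues to hold. The final label is $U_{k+1}+\mathbf 1_{\varsigma>0}$.

For $|q|\le2R$, we have $|\ell''/\ell'|\le CR$ and $|\ell'''/\ell'|\le CR^2$. By Cauchy's mean value theorem, the difference $D$ of the two labels satisfies

$$dD=D\,(A\,dt+B\,dW_q)+d\epsilon,\qquad|A|+B^2\le CR^2,$$

where $\epsilon$ has negligible total variation. The fundamental solution of this linear equation stays in $[3/4,3/2]$ during the round, except with probability $O(R^2\tau)$. The initial value of $D$ is $2D_k$. Variation of constants and a union bound over the rounds finish the proof. ∎

### C.4 The Reductions

We need a comparison run in which $\tilde U_0=\Gamma(q^0)$ up to a negligible error.

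**Strong simulation.** Form a control instance by replacing the query stage with a holding stage. Call the solver on both instances with the same $Y(0)$ and $W$, generating their digits as they are requested. Before the coupling stage, the ideal drift of $q$ is $-\nu q$ in both instances. By (P2), the two values of $q_*$ differ negligibly. The control run then follows (7) with $\alpha=0$. By (8), it reaches $q^0$ up to a negligible error, whatever its pointer position.

**Bohmian histories.** Begin the instance with $3n$ time-reversed rounds. At $\nu=0$, this initial segment of the trajectory, read backwards, obeys the equations of the forward rounds with the same negligible errors. It also has their Born marginals, so the proof of Lemma C.2 applies to it. Between this segment and the coupling stage, $q$ moves negligibly. By (8), $q^0=q_*$. A single history thus contains both runs.

In either case, take $\Lambda\ge n^3$. Discard the trial unless the reported register positions show $\mathcal B$.

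Suppose that (10), the conclusion of Lemma C.2 and the accuracy in (4) all hold. Initially

$$c2^{-n}\le|D_0|\le C2^{-n/4}.$$

Until it exceeds $\eta$, the difference keeps its sign and grows by a factor of at least $1.4$ per round. Since $1.4^3>2$, some reported difference exceeds $\eta/10$ in absolute value. The first one that does has the sign of $\alpha a_*$.

Algorithm 1 is therefore correct with probability at least $1/2+\varepsilon_0$ on a retained trial. A trial is retained with probability $1/4+o(1)$. Repetition and majority voting prove Theorem 4.1. ∎

## Appendix D. Proof of Theorem 4.2

We may assume that $\Lambda$ exceeds any fixed constant.

### D.1 Evaluating the Wave Function

**Lemma D.1.** *For $|x|\le2^k$, the value $\psi(x,t)$ can be computed to $k$ bits in time $\mathrm{poly}(\Lambda,k)$ with a $\#\mathsf P$ oracle.*

*Proof.* By Lemma A.1, we may replace $\psi(x,t)$ by its average against a Gaussian of width $2^{-\mathrm{poly}}$. This average is a functional of norm $2^{\mathrm{poly}}$ on $L^2$. It suffices to evaluate it on an approximation of $\psi$ with $L^2$ error $2^{-\mathrm{poly}}$.

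Expand $\psi$ in the Dyson series around the free evolution. The term of order $J$ has norm at most $\Lambda^{2J}/J!$, so polynomially many terms suffice.

Replace each factor $e^{is\Delta/2}$ by $e^{(is+\kappa)\Delta/2}$. The partial products have $H^1$ norm $2^{\mathrm{poly}}$, and

$$\|(e^{\kappa\Delta/2}-1)F\|\le\sqrt\kappa\,\|\nabla F\|.$$

A suitable $\kappa=2^{-\mathrm{poly}}$ thus gives the required accuracy.

The kernels now have Gaussian decay. Each term can be truncated to an integral in polynomially many variables, over a region of diameter $2^{\mathrm{poly}}$. The integrand is computable in polynomial time. Its size and its Lipschitz constant on each product of slabs are at most $2^{\mathrm{poly}}$. A Riemann sum with $2^{\mathrm{poly}}$ terms is accurate enough, and a $\#\mathsf P$ oracle evaluates that sum. ∎

### D.2 A Good Event

Choose constants $C_1,C_2,C_3$ large, in this order, and set

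$$L=\Lambda^{C_1},\qquad p=C_2L,\qquad K=(\Lambda p)^{C_3},\qquad r=\frac1{100dK}.$$

Take a time grid that contains the $t_j$ and has steps comparable to $cr^2$, with $c$ a small constant. It has at most $\Lambda^CK^2$ points.

Let $[\beta]$ be the order of $\beta$ with time derivatives counted twice. Define

$$M(x,t)=\max_{1\le|\beta|\le p}|\partial^\beta\psi/\psi|^{1/[\beta]},$$

taking time derivatives from the right. We claim that $\mathbb EM^{5/2}\le(\Lambda p)^C$. Lemma A.2 handles $[\beta]=1$. For $k\ge2$, there are at most $(d+1)^k$ indices with $[\beta]=k$. By Jensen's inequality and Lemma A.1, they contribute at most

$$\Big(\sum_{[\beta]=k}\|\partial^\beta\psi\|^2\Big)^{5/(4k)}\le(\Lambda p)^C.$$

With probability at least $1-1/(2\Lambda)$, the following three statements hold.

1. We have $M(Y(t),t)\le K$ at every grid time. The union bound for failure is $(\Lambda p)^CK^2K^{-5/2}$.
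2. We have $\int_0^T|\nabla v(Y(t),t)|\,dt\le L$ and $\sup_t|Y(t)|\le\Lambda^C$. This follows from Markov's inequality, since $\mathbb E|\nabla v|\le\|\nabla^2\psi\|+\|\nabla\psi\|^2$ and $\mathbb E|v|\le\|\nabla\psi\|$.
3. We have $|\psi(Y(t),t)|\ge2^{-L}$ at every grid time. Inside the ball from statement 2, the set where this fails has Born mass at most $\Lambda^{Cd}4^{-L}$.

### D.3 Integrating the Trajectory

Start from $Y(0)$ rounded to accuracy $2^{-p}$. Apply the Taylor method of order $p$ to $\dot y=v(y,t)$, and call the resulting piecewise polynomial curve $X$.

The Taylor coefficients are found recursively. Each requires a derivative of $v$ along a known polynomial curve, which we obtain from Lemma D.1 by finite differences. As long as $|\psi|\ge2^{-L-2}$, each of the $p$ levels of the recursion loses only polynomially many bits. The method thus runs in polynomial time, with rounding errors far below $2^{-p}$. We abort if it exceeds this time bound.

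Work on the good event, and assume that $|X-Y|\le2^{-p/2}$ so far. At the current grid point $(X(t_*),t_*)$, Lemma A.1 and statements 1 and 3 give $|\psi|\ge2^{-L-1}$ and $M\le4K$.

For the analysis, let $P$ be the Taylor polynomial of $\psi$ of degree $p$ at this point. On the complex polydisc $|x_j-X_j(t_*)|\le r$, $|t-t_*|\le r^2$, summing the geometric series gives

$$\big|P/\psi(X(t_*),t_*)-1\big|\le1/4.$$

At real points of the polydisc, Taylor's theorem gives

$$|\psi-P|+|\nabla\psi-\nabla P|\le(\Lambda p)^{C(p+d)}\big((d+1)r\big)^p\le2^{-p}.$$

At these points, therefore,

$$|\psi|\ge2^{-L-2},\qquad|\nabla^2v|\le2^{CL},\qquad|v-v_P|\le2^{CL-p},$$

where $v_P=\operatorname{Im}(\nabla P/P)$.

The field $v_P$ extends holomorphically to the polydisc. On the polydisc of half the spatial radius, its components are $O(1/r)$. Its integral curve from $X(t_*)$ is thus holomorphic on a time disc of radius comparable to $r^2$. This curve has the same first $p$ Taylor coefficients as the integral curve of $v$.

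For small enough $c$, Cauchy's estimate now gives $|\dot X-v(X,t)|\le2^{CL-p}$ throughout the step. The bound on $\nabla^2v$ gives

$$|v(X,t)-v(Y,t)|\le\big(|\nabla v(Y,t)|+1\big)|X-Y|.$$

By statement 2 and Grönwall's inequality, $|X-Y|\le2^{CL-p}$. For large $C_2$, this is less than $2^{-p/2}$, so the assumption persists up to time $T$.

This solves $\mathrm{PATH}_0$. Drawing the Gaussian point $Y(0)$ first solves $\mathrm{HIST}_0$. ∎

## Appendix E. Proof of Theorem 4.3

We use the completeness and polarization theorems of [17]. They reduce any $\mathsf{SZK}$ problem to deciding whether the output laws of two circuits $Q_0,Q_1$, on $l$ uniform bits, are at total variation distance at most $2^{-k}$ or at least $1-2^{-k}$. The circuits have size polynomial in $k$ and in the input length. We choose $k$ so that $2^{-k}=o(1/l)$.

**The instance.** Choose $j$ uniformly from $\{0,\dots,l+3\}$, a random affine map $H:\mathbb F_2^{l+1}\to\mathbb F_2^j$, and a random bit $\kappa$. For $e\in\{0,1\}$, put

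$$\Phi(e,s)=(Q_e(s),H(e,s)).$$

The register encodes $(s,s')$, where $s'$ has the output length of $\Phi$. Take $R$ at least the register length.

Prepare the register in the uniform superposition. Split the pointer into two packets at $(-1)^eR$. Apply the phase $(-1)^{s'\cdot\Phi(e,s)+\kappa e}$, and then apply the Hadamard transform to the register. The coefficient of the register state $|y,y'\rangle$ is $\sum_eA_e\,g(a-(-1)^eR)$, where

$$A_e(y,y')=2^{-l-1/2}(-1)^{\kappa e}\sum_{s:\,\Phi(e,s)=y'}(-1)^{y\cdot s}.$$

By Parseval's identity,

$$\sum_y|A_e(y,y')|^2=\tfrac12\,\mathbb P_s(\Phi(e,s)=y').\tag{12}$$

Hold the register, and run the pointer in the potential $a^2/2$ for time $\pi$. This exchanges the two packets. Let $\mathcal S$ be the event that $a$ has the same sign at the beginning and end of this stage.

**Distant laws.** By (P1), the register value $(y,y')$ does not change. On $\mathcal S$, the particle either starts or ends in the lighter packet. Up to a negligible error, (12) gives

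$$\mathbb P(\mathcal S)\le2\sum_{y,y'}\min_e|A_e(y,y')|^2\le2^{-k}.$$

**Close laws.** Draw $(e,s)$ uniformly. With probability at least $1/2$, the preimages of $Q_e(s)$ under $Q_0$ and $Q_1$ have sizes within a factor of two. Let $B$ be the sum of these sizes. With probability $1/(l+4)$, we have $4B\le2^j<8B$.

Random affine maps are three-wise independent. Given these events, the $\Phi$-fiber of $(e,s)$ therefore consists of exactly one point for each value of $e$ with probability at least

$$\frac B3\,2^{-j}\big(1-B2^{-j}\big)\ge\frac1{32}.$$

For such a fiber and any $y$, one of the two values of $\kappa$ gives $A_0=-A_1$. By (12), the cells with $A_0=-A_1$ have expected total mass at least $c/l$.

In these cells, the ideal pointer state is odd at all times and has derivative $O(R)$. With $\eta=2^{-R}$, the part of these cells where $|a|\le\eta$ thus has Born mass $O(R^2\eta^3)$.

Apply Lemma A.3 to the product of a cutoff for these cells and a smooth function equal to $\operatorname{sign}a$ for $|a|\ge\eta$. Here $K=O(1/\eta)$, so the expected change of this product is $O(R^C\sqrt\eta)$. A particle in these cells therefore keeps the sign of $a$, except with exponentially small probability. Averaged over the instance, $\mathbb P(\mathcal S)\ge c/l$.

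For $\Lambda\ge l^2$, polynomially many samples distinguish the two cases. ∎

## Appendix F. Stability and Search

### F.1 Proof of Theorem 4.4

Put $\delta=\psi-\phi$, $\epsilon=\sup_t\|\delta\|$ and $h=\delta/\psi$. Expectations refer to $\psi$, so $\mathbb E|h|^2\le\epsilon^2$. Direct differentiation gives

$$\nabla h=\frac{\nabla\delta}\psi-hz,\qquad\Delta h=\frac{\Delta\delta-h\Delta\psi}\psi-2z\cdot\nabla h,\qquad\partial_th=\frac{\partial_t\delta-h\,\partial_t\psi}\psi.\tag{13}$$

Hölder's inequality and Lemmas A.1 and A.2 imply

$$\mathbb E\big[\mathbf 1_{|h|\le1/2}|\nabla h|^2\big]\le2\epsilon\|\Delta\delta\|+2\big(\mathbb E|z|^{5/2}\big)^{4/5}\epsilon^{2/5}\le\Lambda^C\epsilon^{2/5}.\tag{14}$$

Let $\tau$ be the first time at which $|h(Y(t),t)|\ge1/2$. Choose a smooth $\chi:\mathbb C\to[0,1]$ that vanishes for $|h|\le1/4$ and equals one for $|h|\ge1/2$. The process $\chi(h(Y(t),t))$ starts at zero. Its drift is at most

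$$C(1+\nu)\,\mathbf 1_{1/4\le|h|\le1/2}\big(|\partial_th|+|\Delta h|+|z||\nabla h|+|\nabla h|^2\big).$$

The set in the indicator has Born mass at most $16\epsilon^2$. By (13), (14) and the Cauchy–Schwarz inequality, this bound has expectation at most $(1+\nu)\Lambda^C\epsilon^{1/5}$. Optional stopping gives

$$P^\psi(\tau\le T)\le(1+\nu)\Lambda^C\epsilon^{1/5}.$$

Since $\phi=(1-h)\psi$, the two drifts differ by $\operatorname{Re}[(\nu-i)\nabla h/(1-h)]$. Apply Girsanov's theorem, first localized to compact sets away from the zeros of $\psi$. By (14), the relative entropy of the two laws stopped at $\tau\wedge T$ is at most

$$\frac{2(1+\nu^2)}\nu\int_0^T\mathbb E\big[\mathbf 1_{|h|\le1/2}|\nabla h|^2\big]dt\le(\nu+\nu^{-1})\Lambda^C\epsilon^{2/5}.$$

The total variation distance of the full laws is at most that of the stopped laws plus $P^\psi(\tau\le T)$. Pinsker's inequality completes the proof. ∎

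### F.2 Proof of Corollary 4.5

Fix an instance. Write $V^0$ for its potential when $f=0$, and $V^s$ when the point $s$ is marked.

At any $(x,t)$, computing $V^0$ to $n$ bits queries at most $\Lambda^C$ points. For every other $s$, we have $|V^s-V^0|\le\Lambda^C2^{-n}$ there. Since $|V|\le\Lambda$, it follows that, pointwise,

$$2^{-n}\sum_s|V^s-V^0|^2\le\Lambda^C2^{-n}.$$

Duhamel's formula and the Cauchy–Schwarz inequality give

$$2^{-n}\sum_s\sup_t\|\psi^s-\psi^0\|\le2^{-n}\sum_s\int_0^T\|(V^s-V^0)\psi^0\|\,dt\le\Lambda^C2^{-n/2}.$$

By Theorem 4.4 and Jensen's inequality, the average total variation distance between the path laws is at most $\Lambda^C(\nu+\nu^{-1})2^{-n/10}$.

Now couple the two executions of the algorithm until their first disagreement. The execution with $f=0$ is independent of $s$, so this average bounds the probability of a first disagreement at each sample. Each direct query contributes at most $2^{-n}$. Summing over the at most $2\Lambda$ calls proves the corollary. ∎
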